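\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{SOFARI-R Revisited: A Short Proof of Asymptotic Normality\\ for Latent Right Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-response regression, the right factors of a sparse singular value decomposition (SVD) indicate which responses each latent factor drives. Zheng, Zhou and Lv (2025) constructed debiased estimators of these factors and analyzed them by Taylor expansions on Stiefel manifolds. We give a short proof of their main normal expansion, which concerns strongly orthogonal factors. It consists of an exact algebraic identity and one bound on the norm of a Gaussian matrix. The remainder improves from order $m^{1/2}s^{3/2}\log(pq)/\sqrt n$ for $m$-sparse contrasts to order $s\log(pq)/\sqrt n$ for all contrasts, where $s$ is the sparsity and $p,q$ are the dimensions. Our statement retains a vanishing deterministic bias, which occurs in the original proof and cannot be dropped. For weakly orthogonal factors, we show that the original expansion is false as stated and derive a corrected version from the same identity.
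\end{abstract}

\textit{Running title}: SOFARI-R revisited

\textit{Key words}: Multi-response regression, Sparse SVD, Bias correction, One-step estimator

\section{Introduction}

A sparse SVD of a regression coefficient matrix splits the association between many features and many responses into a few interpretable layers. The SOFAR method \cite{sofar} estimates these layers consistently, but its penalization bias rules out direct inference. Building on Neyman orthogonal scores \cite{dml}, Zheng, Zhou, Fan and Lv \cite{sofari} proposed a bias correction for the left factors, called SOFARI. Zheng, Zhou and Lv \cite{zzl} then treated the right factors, with an estimator SOFARI-R$_s$ for strongly orthogonal factors and a variant SOFARI-R for weakly orthogonal ones. Our aim is a simple proof of their main result, Theorem 1 of \cite{zzl}, which gives the normal expansion of SOFARI-R$_s$.

The only earlier proof that we know is the one in \cite{zzl}. It evaluates the score at the true nuisance parameter and then moves to the estimated one along a geodesic. The tangent vector, the Taylor remainder and each noise term are bounded separately, and the Woodbury formula for the correction matrix is perturbed factor by factor. This takes Propositions 5--7 and Lemmas 1--4 and 11--13 of that paper, which in turn use several lemmas of \cite{sofari}.

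Two observations make most of this work unnecessary. First, the least-squares scores are polynomials, and the only fact needed about the manifold is that $1-u^Tu^*=\|u-u^*\|^2/2$ for unit vectors. Adding two lines of algebra therefore gives the error of the estimator exactly. Second, all the vectors that multiply the noise lie in two subspaces of dimension $O(s)$. A single operator norm bound on these subspaces handles every noise term. Table \ref{tab} compares the two proofs.

The tools have well-known origins. The estimator, its correction matrices and its Gaussian term are due to \cite{zzl}, whose Proposition 5 computes the score exactly at the true nuisance parameter. Our identity extends that computation to the estimated one. Such identities, with an explicit quadratic remainder, are classical in Newton refinement of eigenvectors and singular vectors \cite{dmw,dongarra}. The statistical principle is that of one-step and debiased estimation \cite{bickel,vdg,zz}, applied to the leading sparse principal component in \cite{jvdg}. Combining a Gaussian singular value bound with a union bound over supports is standard in compressed sensing \cite{ct}.

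Three points in \cite{zzl} need correction, and Section \ref{sec:ex} gives an example for each. The bound in its Theorem 1 omits an intrinsic bias that its Lemma 3 shows only to be $o(1)$, so we display this term. Its lower sparse eigenvalue bound must be read as a bound on the quadratic form, which is how its proofs use it. Finally, its Theorem 3, on weakly orthogonal factors, misses a term that can diverge. We prove that expansion with an amended error bound and under an additional assumption.

Section \ref{sec:method} describes the estimators and states the identity. Section \ref{sec:theory} presents the theorems, Section \ref{sec:ex} the examples, and Section \ref{sec:disc} some consequences. All proofs are in the Supplementary Material below.

\begin{table}[ht]
\centering
\caption{A comparison of the two proofs for SOFARI-R$_s$}\label{tab}
\smallskip
\begin{tabular}{c|c|c}
\hline
 & This paper & Proof in \cite{zzl}\\
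\hline
Nuisance error & Exact identity & Expansion along a geodesic\\
Noise terms & One operator norm bound & Separate sparsity counts\\
Correction matrix & Resolvent identity & Termwise perturbation\\
Contrast & Any unit vector & $m$-sparse unit vector\\
Remainder & $s\log(pq)/\sqrt n$ & $m^{1/2}s^{3/2}\log(pq)/\sqrt n$\\
\hline
\end{tabular}
\end{table}

\section{One-step form of SOFAR inference for latent responses}\label{sec:method}

\subsection{SOFARI-R\texorpdfstring{$_s$}{s} under strongly orthogonal factors}

We observe $Y=XC^*+E\in\mathbb R^{n\times q}$, where the design $X\in\mathbb R^{n\times p}$ is fixed with columns of length $\sqrt n$, and $pq\ge2$. The coefficient matrix has rank $K$ (written $r^*$ in \cite{zzl}) and SVD $C^*=L^*D^*R^{*T}=\sum_{j=1}^Kd_j^*l_j^*r_j^{*T}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the coordinate vectors. Put
\[
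Z=X/\sqrt n,\qquad y=Y/\sqrt n,\qquad N=E/\sqrt n,\qquad \Sigma=Z^TZ,
\]
and define
\[
\mu_j^*=d_j^*l_j^*,\quad x_j^*=Z\mu_j^*,\quad u_j^*=\frac{x_j^*}{\|x_j^*\|},\quad v_j^*=\|x_j^*\|r_j^*,\quad B_k^*=\sum_{j\ne k}u_j^*v_j^{*T}.
\]
The target is $v_k^*$. In this notation $y=u_k^*v_k^{*T}+B_k^*+N$ and $B_k^*v_k^*=0$.

An initial estimator has SVD $LDR^T$ of rank $K$. \emph{A symbol without its star denotes the plug-in version, and $\Delta$ denotes the error}. For example, $\Delta v_k=v_k-v_k^*$.

For any unit vector $u$, nonzero vector $v$ and matrix $B$ of matching size, let
\[
M=-B^T/\|v\|^2,\qquad H=I-M(uv^T-B),\qquad W=H^{-1},
\]
and define the one-step map
\begin{equation}\label{eq:Phi}
\Phi(y;u,v,B)=v-W\big\{(v-y^Tu)-M(\|v\|^2u-yv)\big\}.
\end{equation}
The two vectors in parentheses are the least-squares scores for $v$ and $u$. The SOFARI-R$_s$ estimator \cite[equation (6)]{zzl} is
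\[
\widehat v_k=\Phi(y;u_k,v_k,B_k),
\]
and we denote its matrices by $M_k,H_k,W_k$.

To compare with the formula for $W_k$ in \cite{zzl}, put $\Gamma=I-B^TB/\|v\|^2$ and $\Lambda=B^Tuv^T/\|v\|^2$. When $Bv=0$ we have $H=(I+\Lambda)\Gamma$ and $\Lambda^2=0$, so $W=\Gamma^{-1}(I-\Lambda)$. Expanding $\Gamma^{-1}$ by the Woodbury identity gives that formula, which we will not need.

The next proposition is deterministic and applies to any two triples $(u,v,B)$ and $(u^*,v^*,B^*)$ as above. No orthogonality is assumed.

\begin{proposition}\label{prop}
Let $y=u^*v^{*T}+B^*+N$.

\noindent(a) Whenever $W$ exists,
\begin{equation}\label{eq:id}
\Phi(y;u,v,B)-v^*=W\big\{B^{*T}u^*-MB^*v^*+N^Tu-MNv-Q\big\},
\end{equation}
where $Q=\frac12\|\Delta u\|^2v^*+(\Delta B)^T\Delta u+M(\Delta u\,v^T-\Delta B)\Delta v$.

\noindent(b) Let $d=\|v^*\|$ and $\gamma=o(d)$. Suppose that $\|B^*\|=O(d)$, $\|W^*\|=O(1)$ and
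\[
d\|\Delta u\|+\|\Delta v\|+\|\Delta B\|=O(\gamma),\qquad \|B^{*T}u^*\|+\|B^*v^*\|/d=O(\gamma).
\]
Let $\mathcal U$ be a subspace containing $u,u^*$ and the columns of $B,B^*$, and let $\mathcal V$ be a subspace containing $v,v^*$ and the rows of $B,B^*$. Suppose that $|f^TNg|=O(\gamma)$ uniformly over unit vectors $f\in\mathcal U$ and $g\in\mathcal V$. Then $W$ eventually exists, and for $a\in\mathcal V$ with $\|a\|=O(1)$,
\[
a^T\{\Phi(y;u,v,B)-v^*\}=a^TW^*\big\{(B^*+N)^Tu^*-M^*(B^*+N)v^*\big\}+O(\gamma^2/d).
\]
The last implied constant depends only on those in the hypotheses.
\end{proposition}

\subsection{SOFARI-R under weakly orthogonal factors}\label{sec:weak}

This subsection is not needed for Theorem \ref{thm:strong}. The SOFARI-R procedure first debiases the left factors. Let $F_i=\sum_{j<i}x_jr_j^T$, $C_{>i}=\sum_{j>i}\mu_jr_j^T$ and $A_i=ZC_{>i}$, and let $\Theta$ be an approximate inverse of $\Sigma$. The SOFARI estimate \cite[Section 2.2]{sofari} is
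\[
\widehat\mu_i=\mu_i-\Theta\Big(I-\frac{\Sigma C_{>i}C_{>i}^T}{\|x_i\|^2}\Big)^{-1}Z^T\Big\{x_i-(y-F_i)r_i-\frac{A_i(y-F_i)^Tx_i}{\|x_i\|^2}\Big\}.
\]
Since $\Sigma C_{>i}C_{>i}^TZ^T=Z^TA_iA_i^T$ and $A_ir_i=0$, it comes from the same one-step map applied to transposed data:
\begin{equation}\label{eq:muhat}
\widehat\mu_i=\mu_i+\Theta Z^T(\widehat x_i-x_i),\qquad \widehat x_i=\Phi\big((y-F_i)^T;r_i,x_i,A_i^T\big).
\end{equation}
Let $\widehat\mu_i^t$ keep the entries of $\widehat\mu_i$ of absolute value at least $n^{-1/2}\log n$, with the others set to zero. (The absolute value is missing from the definition in \cite{zzl} but is used in its proofs.) Put $\widehat B_k=\sum_{i\ne k}Z\widehat\mu_i^tr_i^T$ and
\[
\bar v_k=(y-\widehat B_k)^Tu_k,\qquad P_k=\frac{v_kv_k^T}{\|v_k\|^2},\qquad T_k=\frac{v_ku_k^TB_k}{2\|v_k\|^2}.
\]
In \cite[equation (8)]{zzl}, the modified score equals $(I+P_k)(v_k-\bar v_k)$ and the correction matrix is $I-P_k/2+T_k$. As $T_kP_k=0$, the SOFARI-R estimator is
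\begin{equation}\label{eq:vcheck}
\check v_k=v_k-(I-P_k/2+T_k)(I+P_k)(v_k-\bar v_k)=\bar v_k+T_k(\bar v_k-v_k).
\end{equation}

\section{Asymptotic properties}\label{sec:theory}

\subsection{Technical conditions}

The following definitions and conditions are taken from \cite{zzl}, with the same numbering. Let $\|\cdot\|_0$ count nonzero entries, and put $s_u=\|L^*\|_0$ and $s=K+s_u+\|R^*\|_0$. For a constant $\delta>0$, let
\[
\eta_n=1+\delta^{-1/2}\Big\{\sum_{j=1}^K(d_1^*/d_j^*)^2\Big\}^{1/2},\qquad \gamma_n=\eta_n^2\{s\log(pq)/n\}^{1/2}.
\]
The letter $c$ denotes positive constants that may differ between occurrences.

\begin{definition}[Initial estimate]\label{def:init}
The initial estimator is acceptable if, with probability at least $1-\theta'_{n,p,q}$ for some $\theta'_{n,p,q}\to0$,
\begin{align*}
\|\Delta D\|_F+\|\Delta(LD)\|_F+\|\Delta(RD)\|_F&\le c\gamma_n,\\
\|\Delta D\|_0+\|\Delta(LD)\|_0+\|\Delta(RD)\|_0&\le s\{1+o(1)\}.
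\end{align*}
\end{definition}

\begin{definition}[Approximate inverse]\label{def:inv}
A matrix $\Theta$ computed from $X$ is an approximate inverse of $\Sigma$ if $\|I-\Theta\Sigma\|_{\max}\le c\sqrt{(\log p)/n}$ and its rows $\theta_j^T$ satisfy $\|\theta_j\|_0\le s_{\max}$ and $\|\theta_j\|\le c$.
\end{definition}

\begin{condition}\label{c1}
The rows of $E$ are independent $\mathcal N(0,\Sigma_e)$ vectors, and $\|\Sigma_e\|\le c$.
\end{condition}

\begin{condition}\label{c2}
For constants $\rho_l,\rho_u>0$, we have $b^T\Sigma b\ge\rho_l\|b\|^2$ and $\|\Sigma b\|\le\rho_u\|b\|$ whenever $\|b\|_0\le3s$. If $\Theta$ is used, the same holds whenever $\|b\|_0\le s_{\max}$.
\end{condition}

\begin{condition}\label{c3}
For a constant $\delta_1>1-\rho_l/\rho_u$, we have $d_{i+1}^{*2}\le(1-\delta_1)d_i^{*2}$ for all $i\le K$, where $d_{K+1}^*=0$. Moreover, $K\gamma_n=o(d_K^*)$.
\end{condition}

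\begin{condition}[Strong orthogonality]\label{c4}
The values $d_1^*,\ldots,d_K^*$ are bounded away from zero and infinity, and $\sum_{j\ne k}|l_j^{*T}\Sigma l_k^*|=o(n^{-1/2})$ for each $k$.
\end{condition}

In \cite{zzl} the lower bound of Condition \ref{c2} is printed as $\|\Sigma b\|>\rho_l\|b\|$, but it is described and used there as the sparse eigenvalue bound above. Example \ref{ex:eig} shows that $W_k^*$ need not exist under the printed form.

Conditions \ref{c2} and \ref{c3} give $\|x_i^*\|=\|v_i^*\|\asymp d_i^*$ and
\begin{equation}\label{eq:gap}
\|v_j^*\|^2\le\rho_ud_{i+1}^{*2}\le\tau\|v_i^*\|^2\quad\text{for }i<j,\qquad\tau=(1-\delta_1)\rho_u/\rho_l<1.
\end{equation}
As in \cite{zzl}, we fix $c_0>\sqrt2$ and set $\theta_{n,p,q}=\theta'_{n,p,q}+2(pq)^{1-c_0^2/2}$.

\subsection{Asymptotic theory of SOFARI-R\texorpdfstring{$_s$}{s}}

\begin{theorem}\label{thm:strong}
Suppose that Conditions \ref{c1}--\ref{c4} hold and the initial estimator is acceptable. Let $1\le k\le K$, let $a\in\mathbb R^q$ be any nonrandom unit vector, and let $n$ be large. With probability at least $1-\theta_{n,p,q}$, the estimator $\widehat v_k$ is well defined and
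\[
\sqrt n\,a^T(\widehat v_k-v_k^*)=h_k+t_k,\qquad |t_k-b_k|\le c\,\frac{s\log(pq)}{\sqrt n}.
\]
Here $h_k=a^TW_k^*(E^Tu_k^*-M_k^*Ev_k^*)\sim\mathcal N(0,\nu_k^2)$ with
\[
\nu_k^2=a^TW_k^*\big\{\Sigma_e+(v_k^{*T}\Sigma_ev_k^*)M_k^*M_k^{*T}-2M_k^*u_k^*v_k^{*T}\Sigma_e\big\}W_k^{*T}a,
\]
and the nonrandom intrinsic bias $b_k=\sqrt n\,a^TW_k^*B_k^{*T}u_k^*$ satisfies
\[
|b_k|\le c\sqrt n\sum_{j\ne k}|l_j^{*T}\Sigma l_k^*|=o(1).
\]
\end{theorem}

Theorem 1 of \cite{zzl} has the same estimator, Gaussian term, variance and probability. It assumes in addition that $\|a\|_0\le m$ and $m^{1/2}\kappa_n=o(1)$, where
\[
\kappa_n=\max\{s^{1/2},\eta_n^2\}\,s\eta_n^2\log(pq)/\sqrt n,
\]
and it asserts $t_k=O_p(m^{1/2}\kappa_n)$. Our remainder is smaller by a factor of order $(ms)^{1/2}$. Thus Theorem \ref{thm:strong} gives $t_k=o(1)$ throughout the range of \cite{zzl}, and it gives the asserted rate whenever $b_k=O(m^{1/2}\kappa_n)$. If $b_k$ is not of this order, it shows that the asserted rate is false, as happens in Example \ref{ex:bias}. The original bound is therefore recovered in every case in which it holds.

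\subsection{Asymptotic theory of SOFARI-R}

Fix $k$ and constants $C_u>0$ and $0<\alpha<1/2$. Let $S_i=\{j:|\mu_{ij}^*|\ge C_un^{-\alpha}\}$, and write $b_S$ for the vector $b$ with its entries outside $S$ set to zero. Define
\[
\beta_n=\sqrt n\sum_{i<j}\frac{d_j^{*2}}{d_i^*}|l_i^{*T}\Sigma l_j^*|+\sqrt n\sum_{i\ne k}\|(\mu_i^*)_{S_i^c}\|,\qquad
\zeta_n=\sqrt n\sum_{j<i}d_j^*|r_j^Tr_i^*|.
\]
Weak orthogonality (Condition 5 of \cite{zzl}) says that each $i$ contributes $o(1)$ to the first term of $\beta_n$, and Condition 6 there says that the second term is $o(1)$. Together they give $\beta_n=o(1)$ when the rank is bounded. The quantity $\zeta_n$ measures the overlap of earlier estimated layers with later true ones, and the conditions of \cite{zzl} allow it to diverge. Finally, put
\[
G_i=\Big(I-\frac{A_i^*A_i^{*T}}{\|x_i^*\|^2}\Big)^{-1},\qquad
\xi_i=\Theta Z^TG_i\Big(Er_i^*+\frac{A_i^*E^Tx_i^*}{\|x_i^*\|^2}\Big).
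\]

\begin{theorem}\label{thm:weak}
Suppose that Conditions \ref{c1}--\ref{c3} hold, the initial estimator is acceptable, $\Theta$ is an approximate inverse, and $\theta_{n,p,q}\to0$. Suppose also that $\beta_n+\zeta_n+\sqrt n\gamma_n^2(1+1/d_K^*)=O_p(1)$. Then for every nonrandom unit vector $a$, we have $\sqrt n\,a^T(\check v_k-v_k^*)=\check h_k+\check t_k$, where
\[
\check h_k=a^T(I+T_k^*)\Big\{E^Tu_k^*-\sum_{i\ne k}r_i^*u_k^{*T}Z(\xi_i)_{S_i}\Big\}
\]
is centered Gaussian and
\[
\check t_k=O_p\Big(\beta_n+\zeta_n+\sqrt n\gamma_n^2\big\{d_1^*/d_K^{*2}+s_u^{1/2}(1+1/d_K^*)\big\}\Big).
\]
\end{theorem}

The variable $\check h_k$ is the distribution term of \cite[Theorem 3]{zzl}, except that its first summand is printed there with the opposite sign. Since $\sqrt n\gamma_n^2\le\kappa_n$, the last part of our error bound is within the bound stated there. The terms $\beta_n$ and $\zeta_n$ and the boundedness assumption are additions, and Example \ref{ex:weak} shows that the original statement fails. We have $\zeta_n=0$, for instance, when the $r_i^*$ have disjoint supports and $R$ has no false positives.

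\section{Examples}\label{sec:ex}

In all three examples $K=2$, $(d_1^*,d_2^*)=(2,1)$, $\delta_1=3/4$, $q=n$, $\Sigma_e=I$ and $r_j^*=e_j$. We take $k=1$ and $a=e_2$. The sparsity is bounded, so $\kappa_n\asymp n^{-1/2}\log n$.

\begin{example}[The intrinsic bias]\label{ex:bias}
Let $p=2$ and $l_j^*=e_j$, and let $\Sigma$ have off-diagonal entry $n^{-3/4}$. Conditions \ref{c1}--\ref{c4} hold with $(\rho_l,\rho_u)=(0.9,1.1)$. Here $B_1^{*T}u_1^*=n^{-3/4}e_2$ and $H_1^*e_2=\frac34e_2$, so $b_1=\frac43n^{-1/4}$. By Theorem \ref{thm:strong}, $t_1/\kappa_n\to\infty$ in probability for every acceptable initial estimator.
\end{example}

\begin{example}[The lower eigenvalue bound]\label{ex:eig}
Let $p=n$, $l_1^*=(e_1-e_2)/\sqrt2$ and $l_2^*=e_3$. Put $g=(e_1+e_2)/\sqrt2$ and $w=(n-3)^{-1/2}\sum_{j\ge4}e_j$, and let $\Pi$ project onto the coordinates $j\ge4$. The matrix
\[
\Sigma=e_3e_3^T+\tfrac74gg^T+(\tfrac12l_1^*+2w)(\tfrac12l_1^*+2w)^T+\big(1-\tfrac4{n-3}\big)\Pi
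\]
is positive semidefinite with unit diagonal for $n\ge7$. Uniformly over unit vectors $b$ of bounded sparsity, $w^Tb\to0$, and hence
\[
\|\Sigma b\|^2=b_3^2+\tfrac{49}{16}(g^Tb)^2+\tfrac{17}{16}(l_1^{*T}b)^2+\|\Pi b\|^2+o(1).
\]
So the printed form of Condition \ref{c2} holds with $(\rho_l,\rho_u)=(0.9,2)$, as do Conditions \ref{c1}, \ref{c3} and \ref{c4}. Yet $\|v_1^*\|=\|v_2^*\|=1$, and $H_1^*=I-e_2e_2^T$ is singular.
\end{example}

\begin{example}[Failure of Theorem 3 of \cite{zzl}]\label{ex:weak}
Let $p=2$, $\Sigma=\Theta=I$, $l_1^*=(1,-1)^T/\sqrt2$ and $l_2^*=(1,1)^T/\sqrt2$. With $\phi=\sqrt{(\log n)/n}$, take $L=L^*$, $D=D^*$ and
\[
r_1=e_1\cos\phi+e_2\sin\phi,\qquad r_2=-e_1\sin\phi+e_2\cos\phi.
\]
This initial value is acceptable, and all hypotheses of that theorem hold. Since $A_2=0$ and $F_2r_2=0$, we have $\widehat\mu_2=Z^Tyr_2$, which tends to $l_2^*$ in probability. With probability tending to one, thresholding leaves it unchanged. As $T_1=0$ and $ZZ^Tu_1=u_1$, formula \eqref{eq:vcheck} then gives $\check v_1=(I-r_2r_2^T)y^Tu_1$. Now $y^Tu_1=2e_1+N^Tu_1$ and $(I-r_2r_2^T)e_2=r_1\sin\phi$, so
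\[
\sqrt n\,e_2^T(\check v_1-v_1^*)=\sqrt n\sin2\phi+(u_1^TEr_1)\sin\phi=2\sqrt{\log n}+o_p(1).
\]
That theorem would make this a centered Gaussian variable of bounded variance plus $O_p(n^{-1/2}\log n)$, which is impossible.
\end{example}

\section{Discussions}\label{sec:disc}

The proof of Theorem \ref{thm:strong} shows that $u_k,v_k,M_k,W_k$ are within $O(\gamma_n)$ of their starred versions. Hence the plug-in estimate of $\nu_k^2$, based on an estimate $\widetilde\Sigma_e$ of $\Sigma_e$, has error $O(\gamma_n+\|\widetilde\Sigma_e-\Sigma_e\|)$. That proof also uses the upper bound of Condition \ref{c2} only in the form $b^T\Sigma b\le\rho_u\|b\|^2$. The distinction matters in high dimensions, because the bound on $\|\Sigma b\|$ forces $p\le\rho_u^2n$ (see Section \ref{pf:weak}), whereas the quadratic form allows $p\gg n$. For weakly orthogonal factors, it would be useful to modify the estimator so that $\zeta_n$ disappears from the error. We have not done so here.

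\begin{thebibliography}{99}
\bibitem{bickel} Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 428--434.
\bibitem{ct} Cand\`es, E. J. and T. Tao (2005). Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 4203--4215.
\bibitem{dml} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\bibitem{ds} Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\bibitem{dongarra} Dongarra, J. J. (1983). Improving the accuracy of computed singular values. \emph{SIAM J. Sci. Statist. Comput.} 4, 712--719.
\bibitem{dmw} Dongarra, J. J., C. B. Moler, and J. H. Wilkinson (1983). Improving the accuracy of computed eigenvalues and eigenvectors. \emph{SIAM J. Numer. Anal.} 20, 23--45.
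\bibitem{jvdg} Jankov\'a, J. and S. van de Geer (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. \emph{IEEE Trans. Inform. Theory} 67, 2507--2527.
\bibitem{sofar} Uematsu, Y., Y. Fan, K. Chen, J. Lv, and W. Lin (2019). SOFAR: Large-scale association network learning. \emph{IEEE Trans. Inform. Theory} 65, 4924--4939.
\bibitem{vdg} van de Geer, S., P. B\"uhlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
\bibitem{zz} Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76, 217--242.
\bibitem{sofari} Zheng, Z., X. Zhou, Y. Fan, and J. Lv (2025). SOFARI: High-dimensional manifold-based inference. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2529026; arXiv:2309.15032.
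\bibitem{zzl} Zheng, Z., X. Zhou, and J. Lv (2025). SOFARI-R: High-dimensional manifold-based inference for latent responses. arXiv:2504.17874, version of April 24, 2025.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\bf\Large Supplementary Material to ``SOFARI-R Revisited''}
\end{center}

\noindent The complete proof of Theorem \ref{thm:strong} consists of Sections \ref{pf:strong}, \ref{pf:prop} and \ref{pf:lemma}. No result of \cite{zzl} or \cite{sofari} is used in any of the proofs.

\section{Proofs of Theorems \ref{thm:strong}--\ref{thm:weak} and Proposition \ref{prop}}

\subsection{Proof of Theorem \ref{thm:strong}}\label{pf:strong}

Let $\mathcal I$ index the rows in which $L$ or $L^*$ is nonzero, and let $\mathcal J$ index those in which $R$ or $R^*$ is nonzero. Given nonrandom $f_1,\ldots,f_p\in\mathbb R^n$, put
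\[
\mathcal U_j=\operatorname{span}\{f_j,\ Ze_i:i\in\mathcal I\},\qquad \mathcal V=\operatorname{span}\{a,\ e_i:i\in\mathcal J\}.
\]
In this proof all $f_j$ are zero. The following lemma is proved in Section \ref{pf:lemma}.

\begin{lemma}\label{lem}
Suppose that Conditions \ref{c1} and \ref{c2} hold and the initial estimator is acceptable. For large $n$, with probability at least $1-\theta_{n,p,q}$, we have $|\mathcal I|,|\mathcal J|\le3s$ and the following bounds.

\noindent(a) $\sum_id_i^{*2}\|\Delta r_i\|^2\le c\gamma_n^2$, and for every layer $i$ and every set $S$ of layers,
\[
\|\Delta x_i\|+d_i^*\|\Delta u_i\|+\|\Delta v_i\|+\Big\|\sum_{j\in S}\Delta(u_jv_j^T)\Big\|\le c\gamma_n.
\]
(b) $|f^TNg|\le c\gamma_n\|f\|\|g\|$ for all $j\le p$, $f\in\mathcal U_j$ and $g\in\mathcal V$.
\end{lemma}

The $d_i^*$ decay geometrically and stay between two positive constants. Hence $K$ and $\eta_n$ are bounded, $\|B_k^*\|=O(1)$ and $\gamma_n^2\asymp s\log(pq)/n$. Condition \ref{c3} gives $\gamma_n=o(1)$. We also have $B_k^*v_k^*=0$ and
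\begin{equation}\label{eq:cross}
\|B_k^{*T}u_k^*\|\le c\sum_{j\ne k}|l_j^{*T}\Sigma l_k^*|=o(n^{-1/2})=o(\gamma_n).
\end{equation}
Since $u_i^{*T}u_j^*=o(1)$ for $i\ne j$, in operator norm
\[
H_k^*=I-\sum_{j\ne k}v_j^*v_j^{*T}/\|v_k^*\|^2+o(1).
\]
The $v_j^*$ are orthogonal, so the symmetric matrix on the right has eigenvalues $1$ and $1-\|v_j^*\|^2/\|v_k^*\|^2$ for $j\ne k$. By \eqref{eq:gap}, all of them have absolute value at least $1-\tau$. Thus $W_k^*$ exists and $\|W_k^*\|=O(1)$.

Lemma \ref{lem} supplies the remaining hypotheses of Proposition \ref{prop}(b), with $\gamma=\gamma_n$. On its event,
\[
\sqrt n\,a^T(\widehat v_k-v_k^*)=h_k+b_k+O(\sqrt n\gamma_n^2),
\]
and \eqref{eq:cross} bounds $b_k$. Finally, with $w^*=W_k^{*T}a$, the variable $h_k=u_k^{*T}Ew^*-(M_k^{*T}w^*)^TEv_k^*$ is linear in $E$ with nonrandom coefficients. It is therefore centered Gaussian, and the rule $\operatorname{cov}(f^TEg,f'^TEg')=(f^Tf')(g^T\Sigma_eg')$ gives the variance $\nu_k^2$. \qed

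\subsection{Proof of Theorem \ref{thm:weak}}\label{pf:weak}

We work on the event of Lemma \ref{lem} with $f_j=Z\theta_j$, noting that $\|f_j\|=O(1)$. All bounds are uniform over layers and coordinates. Since $\beta_n=O(1)$ and $d_1^*/d_K^*=O(\eta_n)$, every layer satisfies
\begin{equation}\label{eq:crossw}
\|A_i^{*T}u_i^*\|\le\|B_i^{*T}u_i^*\|\le c\sum_{j\ne i}d_j^*|l_i^{*T}\Sigma l_j^*|\le c(d_1^*/d_K^*)^2\beta_n/\sqrt n=O(\gamma_n).
\end{equation}

\noindent\textbf{(1). The expansion of $\widehat\mu_i$.} We apply Proposition \ref{prop}(b) to
\[
(y-F_i)^T=r_i^*x_i^{*T}+A_i^{*T}+(N-\Delta F_i)^T,
\]
with contrast $f_j$ and with the roles of the two subspaces exchanged. Here $W^*=G_i$. By \eqref{eq:gap}, $\|A_i^*\|^2\le\rho_ud_{i+1}^{*2}\le\tau\|x_i^*\|^2$, so $\|G_i\|\le(1-\tau)^{-1}$. The other hypotheses follow from $A_i^*r_i^*=0$, \eqref{eq:crossw}, Condition \ref{c3} and Lemma \ref{lem}. Using $F_i^*r_i^*=0$ and $A_i^*F_i^{*T}=0$, we obtain
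\[
\big\|\Theta Z^T(\widehat x_i-x_i^*-z_i)-n^{-1/2}\xi_i\big\|_\infty=O(\gamma_n^2/d_i^*),\qquad
z_i=G_i\Big\{\frac{A_i^*(A_i^*-F_i)^Tx_i^*}{\|x_i^*\|^2}-F_ir_i^*\Big\}.
\]
The range of $G_i-I$ lies in that of $A_i^*$. Hence $z_i=Z\pi_i$ for some $\pi_i$ supported on $\mathcal I$, and Condition \ref{c2} gives
\[
\|\pi_i\|\le c\sum_{\ell>i}\frac{d_\ell^{*2}}{d_i^*}|l_i^{*T}\Sigma l_\ell^*|+c\sum_{j<i}\sum_{\ell\ge i}\frac{d_\ell^*}{d_i^*}\,d_j^*|r_j^Tr_\ell^*|.
\]
Geometric decay gives $\sum_{i\le\ell}d_\ell^*/d_i^*=O(1)$, so $\sum_i\|\pi_i\|\le c(\beta_n+\zeta_n)/\sqrt n$. The vector $\Delta\mu_i-\pi_i$ is thus $3s$-sparse with norm $O_p(\gamma_n)$, and $\|(I-\Theta\Sigma)(\Delta\mu_i-\pi_i)\|_\infty=O_p(\gamma_n^2)$ by Definition \ref{def:inv}. By \eqref{eq:muhat}, $\widehat\mu_i-\mu_i^*=(I-\Theta\Sigma)\Delta\mu_i+\Theta Z^T(\widehat x_i-x_i^*)$. Therefore
\begin{equation}\label{eq:muexp}
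\big\|\widehat\mu_i-\mu_i^*-n^{-1/2}\xi_i-\pi_i\big\|_\infty=O_p\{\gamma_n^2(1+1/d_K^*)\}.
\end{equation}

\noindent\textbf{(2). The effect of thresholding.} The matrix $\Sigma$ has rank at most $n$, unit diagonal and columns of length at most $\rho_u$. Hence $p^2=(\operatorname{tr}\Sigma)^2\le n\|\Sigma\|_F^2\le np\rho_u^2$, that is, $p\le\rho_u^2n$. The $\xi_i$ have at most $p^2$ entries in total, each centered Gaussian with bounded variance. So \eqref{eq:muexp} yields
\[
\max_i\|\widehat\mu_i-\mu_i^*\|_\infty=O_p\big(\sqrt{\log(2p)/n}\big)=o_p(n^{-1/2}\log n).
\]
For $i\ne k$, the entries of $\mu_i^*$ have magnitude at least $C_un^{-\alpha}$ on $S_i$ and $O(n^{-1/2})$ off $S_i$. With probability tending to one, therefore, $\widehat\mu_i^t=(\widehat\mu_i)_{S_i}$ for all $i\ne k$.

The errors $\varepsilon_i=\widehat\mu_i^t-\mu_i^*$ then have at most $s_u$ nonzero entries in total. It follows that $\sum_{i\ne k}\|\varepsilon_i\|^2=O_p(\gamma_n^2)$ and, by \eqref{eq:muexp},
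\begin{equation}\label{eq:eps}
\Big\{\sum_{i\ne k}\|\sqrt n\,\varepsilon_i-(\xi_i)_{S_i}\|^2\Big\}^{1/2}=O_p\big\{\beta_n+\zeta_n+s_u^{1/2}\sqrt n\gamma_n^2(1+1/d_K^*)\big\}.
\end{equation}

\noindent\textbf{(3). The expansion of $\check v_k$.} By the definitions,
\[
\bar v_k-v_k^*=-\tfrac12\|\Delta u_k\|^2v_k^*+\{N-(\widehat B_k-B_k^*)\}^Tu_k,\qquad
\widehat B_k-B_k^*=\sum_{i\ne k}\{Z\varepsilon_ir_i^T+x_i^*(\Delta r_i)^T\}.
\]
By part (2), Lemma \ref{lem}(a) and $\|ZL^*\|=O(1)$, we have $\|\widehat B_k-B_k^*\|=O_p(\gamma_n)$. Uniformly over $g\in\mathcal V$ of bounded norm, it follows that $g^T(\bar v_k-v_k^*)=O_p(\gamma_n)$ and
\begin{equation}\label{eq:vbar}
g^T(\bar v_k-v_k^*)=g^TN^Tu_k^*-\sum_{i\ne k}(g^Tr_i^*)\,u_k^{*T}Z\varepsilon_i+O_p(\gamma_n^2/d_K^*).
\end{equation}
Indeed, dropping the term in $\|\Delta u_k\|^2$ and replacing $u_k$ by $u_k^*$ costs $O_p(\gamma_n^2/d_k^*)$. The only other omitted term is $\sum_{i\ne k}(g^T\Delta r_i)(Z\varepsilon_i+x_i^*)^Tu_k^*$. It is $O_p(\gamma_n^2/d_K^*)$ by the Cauchy--Schwarz inequality, Lemma \ref{lem}(a) and \eqref{eq:crossw}.

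The vectors $B_k^Tu_k$ and $B_k^{*T}u_k^*$ lie in $\mathcal V$, and they have norm $O(\gamma_nd_1^*/d_k^*)$ by \eqref{eq:crossw} and Lemma \ref{lem}(a). Hence $T_k(\bar v_k-v_k)$ and $T_k^*(\bar v_k-v_k^*)$ both have norm $O_p(\gamma_n^2d_1^*/d_k^{*2})$. By \eqref{eq:vcheck},
\[
a^T(\check v_k-v_k^*)=g^T(\bar v_k-v_k^*)+O_p(\gamma_n^2d_1^*/d_k^{*2}),\qquad g=(I+T_k^*)^Ta.
\]
This $g$ lies in $\mathcal V$, and it is bounded because $\|T_k^*\|=O(\gamma_n/d_k^*)$ by \eqref{eq:crossw}. Insert \eqref{eq:vbar}, multiply by $\sqrt n$, and replace $\sqrt n\,\varepsilon_i$ by $(\xi_i)_{S_i}$ to obtain $\check h_k$. Since $\|Z^Tu_k^*\|=\|\Sigma\mu_k^*\|/\|x_k^*\|=O(1)$ and $\sum_i(g^Tr_i^*)^2\le\|g\|^2$, the replacement costs at most a constant times \eqref{eq:eps}. \qed

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}

\noindent\textbf{(1). The identity.} Substitute $y=u^*v^{*T}+B^*+N$ into the two scores. Since $1-u^{*T}u=\frac12\|\Delta u\|^2$,
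\begin{align*}
v-y^Tu&=\Delta v+\tfrac12\|\Delta u\|^2v^*-B^{*T}\Delta u-B^{*T}u^*-N^Tu,\\
\|v\|^2u-yv&=\|v\|^2\Delta u+(u^*v^T-B^*)\Delta v-B^*v^*-Nv.
\end{align*}
Subtract $M$ times the second line from the first, and use
\[
-\|v\|^2M=B^T,\qquad I-M(u^*v^T-B^*)=H+M(\Delta u\,v^T-\Delta B).
\]
The vector in braces in \eqref{eq:Phi} becomes
\[
H\Delta v+Q-B^{*T}u^*+MB^*v^*-N^Tu+MNv.
\]
As $WH=I$, this is \eqref{eq:id}.

\medskip
\noindent\textbf{(2). The expansion.} Dividing $y,N,v,v^*,B,B^*$ and $\gamma$ by $d$ leaves $H$ and $H^*$ unchanged and divides both sides of the claim by $d$. So we may assume $d=1$. Then $\Delta M$ and $\Delta H$ have norm $O(\gamma)=o(1)$. Hence $W$ exists and is bounded, and $\Delta W=-W(\Delta H)W^*$ has norm $O(\gamma)$. Each term of $Q$ is a product of two errors, so $\|Q\|=O(\gamma^2)$. With $w=W^Ta$ and $f=M^Tw$, identity \eqref{eq:id} reads
\[
a^T(\Phi-v^*)=u^{*T}B^*w-f^TB^*v^*+u^TNw-f^TNv+O(\gamma^2).
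\]
Now $f=-Bw/\|v\|^2\in\mathcal U$, and the equation $H^Tw=a$ gives $w=a+(vu^T-B^T)f\in\mathcal V$. The same holds for $f^*$ and $w^*$. Thus replacing $u,f,v,w$ by their starred versions moves each of these bounded vectors by $O(\gamma)$ within its subspace. By the hypotheses on $B^{*T}u^*$, $B^*v^*$ and $N$, each of the four terms changes by $O(\gamma^2)$. \qed

\section{Proof of Lemma \ref{lem}}\label{pf:lemma}

\noindent\textbf{(1). The initial errors.} On the event of Definition \ref{def:init}, $|\mathcal I|,|\mathcal J|\le3s$ for large $n$. Hence $\|Zb\|\le\rho_u^{1/2}\|b\|$ for all $b$ supported on $\mathcal I$, and so $\|\Delta x_i\|\le c\gamma_n$. The identity $(\Delta R)D^*=\Delta(RD)-R\,\Delta D$ gives $\sum_id_i^{*2}\|\Delta r_i\|^2\le c\gamma_n^2$. The rest of (a) follows from $\|x_i^*\|\asymp d_i^*$ and
\begin{gather*}
\|\Delta u_i\|\le2\|\Delta x_i\|/\|x_i^*\|,\qquad\|\Delta v_i\|\le\|\Delta x_i\|+\|x_i^*\|\|\Delta r_i\|,\\
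\sum_{j\in S}\Delta(u_jv_j^T)=Z\,\Delta(LD)\,\Pi_SR^T+ZL^*\,\Pi_S\{(\Delta R)D^*\}^T,
\end{gather*}
where $\Pi_S$ projects onto the coordinates in $S$.

\medskip
\noindent\textbf{(2). The noise.} We use the following bound \cite[Theorem II.13]{ds}: an $m_1\times m_2$ matrix $G$ with independent standard normal entries satisfies
\[
\mathbb P(\|G\|>\sqrt{m_1}+\sqrt{m_2}+t)\le2e^{-t^2/2}\qquad\text{for all }t>0.
\]
Fix $j$ and nonrandom nonempty sets $\mathcal I,\mathcal J$ of size at most $3s$. Let the columns of $O_1$ and $O_2$ be orthonormal bases of the corresponding spaces $\mathcal U_j$ and $\mathcal V$. Then $O_1^TEO_2$ has the law of $G(O_2^T\Sigma_eO_2)^{1/2}$ with $m_1,m_2\le3s+1$. There are at most $(pq)^{3s+1}$ triples $(j,\mathcal I,\mathcal J)$. Take $t^2=(6s+c_0^2)\log(pq)$. By the union bound, with probability at least $1-2(pq)^{1-c_0^2/2}$, all triples satisfy
\[
\|O_1^TNO_2\|\le n^{-1/2}\|\Sigma_e\|^{1/2}\big(2\sqrt{3s+1}+t\big)\le c\gamma_n.
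\]
On the event of Definition \ref{def:init}, the random sets $\mathcal I$ and $\mathcal J$ are among those counted. This proves (b). \qed

\end{document}
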